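# A Characterization of the Semiparametric Markov Models with Closed Form Efficient Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) restrictions can make estimation more precise, and the efficient influence function (EIF) describes how much can be gained. For models of directed acyclic graphs (DAGs), the EIF is a finite sum of conditional expectations. For other Markov models it is computed as a limit, or from a linear system that grows with the state space. Phung and Shpitser (2026) left open the problem of finding it in closed form.

We settle this problem for every list of CI statements. We allow any formula built from finitely many integrals and arbitrary real functions. The EIF of a general mean has such a formula near independence if and only if the model coincides there with a DAG model. In particular, the model of an undirected graph, a chain graph or an acyclic directed mixed graph has a closed form EIF exactly when the graph is Markov equivalent to a DAG. The same classification holds for efficiency bounds and for differentiable efficient estimators.

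## 1 Introduction

Efficient estimation in a semiparametric model usually starts by projecting an influence function onto the tangent space (Tsiatis, 2006). A formula for the projection tells the analyst which regressions to fit and how to combine them. Without one, the projection has to be approximated.

For Markov models, which are defined by CI statements alone, formulas are available for DAGs and for mixed graphs whose models reduce to DAG models (Rotnitzky and Smucler, 2020; Bhattacharya et al., 2022). Phung and Shpitser (2026) studied general Markov models through the projections attached to the individual statements. They gave an iteration that reduces variance, and posed the projection onto the full tangent space as an open problem.

Other recent work gives ways of computing the projection. Chang et al. (2026) use alternating projections, and note that one pass is enough for a DAG. Wei (2026) treats finite-state nested Markov models by inverting Gram matrices, whose size grows with the state space. Nabi et al. (2026) give a variational description under one Verma constraint. These results leave open whether a closed form exists outside the DAG case.

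In this paper we determine which Markov models have one. Near independence, they are exactly the DAG models. The result covers arbitrary lists of statements and assumes no smoothness of the model. It also gives a finite combinatorial test for the existence of a formula.

The closest precedent is for maximum likelihood. A discrete undirected model has a rational maximum likelihood estimator exactly when it is decomposable (Geiger et al., 2006); see Duarte et al. (2021) for rational estimators in general. Those results concern rational functions of a table of fixed size. To handle arbitrary functions we borrow the idea of locality from logics with aggregate operators (Hella et al., 2001). We combine it with an arithmetic obstruction and a combinatorial characterization of DAG models.

## 2 Preliminaries

### 2.1 Markov Models

Let $\mathbf V$ be a finite set of variables. Each $v\in\mathbf V$ has a state space with a probability measure $\mu_v$, and densities are taken relative to $\mu=\bigotimes_v\mu_v$. A *finite state space* always carries the uniform measure. We write $f_S$ for $f$ integrated over the variables outside $S$.

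A list $\mathscr L$ of CI statements defines the model $\mathscr P$ of all densities satisfying them. Its part near independence is
$$\mathscr P_\delta=\{p\in\mathscr P:\|p-1\|_\infty<\delta\},\qquad 0<\delta<1.$$
We write $\mathscr P(\mathcal G)$ and $\mathscr P_\delta(\mathcal G)$ for the model of a DAG $\mathcal G$, and put $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$.

A statement $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ is equivalent to the collection of statements $a\perp\!\!\!\perp b\mid Z'$ with $a\in\mathbf X$, $b\in\mathbf Y$ and $\mathbf Z\subseteq Z'\subseteq(\mathbf X\cup\mathbf Y\cup\mathbf Z)\setminus\{a,b\}$. We therefore assume that every statement is *elementary*, of the form $i=(a,b\mid Z)$, and put $C_i=\{a,b\}\cup Z$.

Statement $i$ *constrains* a set $S$ if $\{a,b\}\subseteq S\subseteq C_i$. A nonempty set that no statement constrains is *free*. For the d-separations of a DAG $\mathcal G$, the free sets are
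$$\mathcal S(\mathcal G)=\{S: v\in S\subseteq \mathrm{fa}(v)\text{ for some }v\}.$$
This family is the support of the characteristic imset of $\mathcal G$ (Studený et al., 2010; Hu and Evans, 2022).

### 2.2 Semi-parametric Inference

The tangent space $\mathcal T$ at $p$ is the closed linear span, in the mean-zero subspace of $L^2(p)$, of the scores of submodels. The EIF of a target with influence function $h$ is the projection $\Pi(h\mid\mathcal T)$. This is also the EIF of the mean $\mathbb E[h]$, and its squared norm is the efficiency bound.

Write $E_Sh=\mathbb E[h\mid x_S]$. The model defined by statement $i$ alone has a tangent space $\mathcal T_i$, and the projection onto $\mathcal T_i^\perp$ is
$$Q_i=E_{C_i}-E_{Z\cup a}-E_{Z\cup b}+E_Z$$
(Phung and Shpitser, 2026, Lemma 1). Hence
$$\mathcal T\subseteq\bigcap_i\mathcal T_i.\tag{1}$$
Passing to elementary statements does not change the right side. Indeed, a compound statement implies its elementary ones, and its operator $Q$ is a telescoping sum of theirs.

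Phung and Shpitser identify the two sides of (1). Their argument uses paths $p(1+\varepsilon f)$, which need not stay in the model. We use only the inclusion, and our result holds for either side.

### 2.3 Closed Forms

Take an unlimited supply of arguments $x_v,x_v',\dots$ for each variable $v$. A *closed form* is an expression obtained by finitely many uses of the following rules.

1. The values $p(x)$ and $h(x)$, at any tuple of arguments, and the indicators $\mathbb I(x_v=x_v')$ are closed forms.
2. If $t_1,\dots,t_r$ are closed forms and $F:\mathbb R^r\to\mathbb R$ is any function, then $F(t_1,\dots,t_r)$ is a closed form.
3. If $t$ is a closed form, so is $\int t\,d\mu_v(x_v)$.

The class contains nested regressions, inverse probability weights, conditional variances, inverses of matrices of fixed size and definitions by cases. We ask for one expression that works for all state spaces, as the formulas of semiparametric theory do. For a single table size, rule 2 would make the question empty.

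## 3 The Efficient Influence Function of a DAG Model

### 3.1 The Closed Form

In a DAG model (Rotnitzky and Smucler, 2020),
$$\Pi(h\mid\mathcal T)=\sum_{v\in\mathbf V}\big(E_{\mathrm{fa}(v)}h-E_{\mathrm{pa}(v)}h\big).\tag{2}$$
The next lemma recognizes lists to which (2) applies. Its proof is in the Appendix.

**Lemma 1.** *Suppose the free sets of $\mathscr L$ are $\mathcal S(\mathcal G)$ for a DAG $\mathcal G$, and every statement in $\mathscr L$ is a d-separation in $\mathcal G$. Then there is $\delta>0$ such that $\mathscr P_\delta=\mathscr P_\delta(\mathcal G)$ on all state spaces. At each point of this set, (1) is an equality and (2) holds.*

### 3.2 Methodological obstacles for a converse

A general Markov model comes with no graph and no parameterization, and it may be singular. A converse must recover a DAG without knowing the model or its tangent space.

The free sets alone do not decide the matter. Consider the chain graph $A\to C-D\leftarrow B$, whose statements are
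$$A\perp\!\!\!\perp B,\qquad C\perp\!\!\!\perp B\mid A,D,\qquad D\perp\!\!\!\perp A\mid B,C.\tag{3}$$
Its free sets are those of the DAG $A\to C\to D\to B$. The two models have the same dimension and the same tangent space at independence, but they differ at higher order. For a general list, such a difference is governed by a linear system that we cannot solve explicitly. Our argument uses only the leading term of the solution and the integrality of the other terms.

## 4 The Efficient Influence Function of a CI Model

### 4.1 A worked example: the Bell scenario model

The Bell scenario model is defined by $A\perp\!\!\!\perp B,D$ and $B\perp\!\!\!\perp A,C$. Let the four variables take values in $\mathbb F_n$, where $n$ is a large prime, and put $Y_0=A+D$ and $Y_1=B+C$. Any density of the form $q(y_0,y_1)$ with uniform marginals makes both $(A,B,D)$ and $(A,B,C)$ uniform, so it lies in the model. The model thus contains the problem of two known marginals studied by Bickel et al. (1991).

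Let $\zeta=e^{2\pi\mathrm i/n}$. Let $\omega$ be the function
$$\mathbb I(y=1)+\mathbb I(y=-1)-(\zeta+\zeta^{-1})\,\mathbb I(y=0)$$
minus its mean over $\mathbb F_n$. For $\theta\ne0$, its Fourier coefficient is
$$\hat\omega(\theta)=\frac{\zeta^\theta+\zeta^{-\theta}-\zeta-\zeta^{-1}}{n},\qquad\text{and we put}\qquad\rho=\varepsilon\hat\omega(\theta).\tag{4}$$

Take $p=1+\varepsilon\omega(y_1-y_0)$ and the complex test function $h=\mathbb I(Y_0=Y_1)\zeta^{\theta Y_0}$. Its EIF is the residual after regression on additive functions of $Y_0$ and $Y_1$. With $\gamma=\Pr(Y_0=Y_1)$, the efficiency bound is
$$\|\Pi(h\mid\mathcal T)\|^2=\gamma-\frac{2\gamma^2}{1+\rho}.\tag{5}$$

At this density, a closed form can detect only a bounded number of linear relations among its arguments. It would therefore make the bound a trigonometric polynomial of bounded degree, after a fixed rescaling of $\theta$. Expression (5) has a pole at $\rho=-1$, so there is no closed form. Lemmas 6 and 10 give the details.

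### 4.2 Main Result

**Theorem 2.** *For any list $\mathscr L$ of CI statements, the following are equivalent.*

- **(a)** *For some $\delta>0$, one closed form equals $\Pi(h\mid\mathcal T)$ for all finite state spaces, all $p\in\mathscr P_\delta$ and all $h$.*
- **(b)** *The same holds for the efficiency bound $\|\Pi(h\mid\mathcal T)\|^2$.*
- **(c)** *There is a DAG $\mathcal G$ such that the free sets of $\mathscr L$ are $\mathcal S(\mathcal G)$ and every statement in $\mathscr L$ is a d-separation in $\mathcal G$.*
- **(d)** *There are a DAG $\mathcal G$ and $\delta>0$ such that $\mathscr P_\delta=\mathscr P_\delta(\mathcal G)$ on all state spaces.*

*When they hold, the closed form can be taken to be (2). The equivalence remains true if $\mathcal T$ is replaced, at each $p$, by any subspace between the two sides of (1).*

*Proof Sketch.* The main implication is from (a) to (c). We build test densities in which values are split into additive shares among sets of variables and passed through a network with noise. A closed form projection must depend polynomially on the frequency at these densities.

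Poles like the one in (5) then exclude certain chains and cycles of sets (Lemma 10). When these are absent, the free sets are those of a DAG (Lemma 11).

A second obstruction handles lists such as (3). A statement that fails in the DAG makes an efficiency bound equal to $1-\rho^{2m}+\cdots$. A closed form would make this series the square of a series with $2$-integral coefficients. That is impossible, because its square root is $1-\frac12\rho^{2m}+\cdots$ (Lemma 9). The full proof is in the Appendix. ∎

Condition (c) can be checked in finite time. When it fails, every proposed formula is wrong at strictly positive densities arbitrarily close to independence. The same is true of formulas proposed only for continuous variables (Appendix C.5).

## 5 Applications

### 5.1 Graphical Models

For graphical models the classification is global. We give chain graphs their Lauritzen–Wermuth–Frydenberg interpretation, and acyclic directed mixed graphs (ADMGs) their ordinary Markov property.

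**Corollary 3.** *The model of an undirected graph, a chain graph or an ADMG satisfies Theorem 2(a) if and only if the graph is Markov equivalent to a DAG.*

Thus none of the four non-DAG examples of Phung and Shpitser has a closed form EIF. In the Bell scenario and the bidirected square, two constrained sets have a free union. The undirected square is a forbidden cycle. The chain graph (3) meets the arithmetic obstruction.

### 5.2 Efficient Estimators

Any fixed finite sequence of the projections $I-Q_i$ is a closed form. So is $I-\sum_iQ_i$, which Phung and Shpitser consider as a candidate for the projection. If (c) fails, neither yields the EIF in general.

One might still hope for an explicit efficient estimator that avoids the EIF. The next result excludes this. Let $\hat p$ be the empirical density, and call an estimator *efficient* if it is asymptotically linear with the EIF as its influence function.

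**Corollary 4.** *The conditions of Theorem 2 are equivalent to the following. There are $\delta>0$ and a closed form $t$, not involving $h$, such that on every finite state space and at every $p\in\mathscr P_\delta$, the map $q\mapsto t(q)$ is differentiable and $t(\hat p)$ estimates $p$ efficiently.*

The positive discrete models in Corollary 3 are smooth (Drton, 2009; Evans and Richardson, 2014), so their maximum likelihood estimators are differentiable and efficient. These estimators therefore have a closed form for all table sizes only when the graph is Markov equivalent to a DAG.

## 6 Conclusion

Near independence, the familiar DAG formula is the only closed form for the projection onto the tangent space of a Markov model. In all other Markov models, a general efficient procedure must involve a limit or a computation whose length grows with the state space.

Two qualifications apply. A particular target may have a closed form EIF even when the projection does not. Also, for non-graphical lists satisfying (c), we make no claim about distributions far from independence. Classifying such targets, and extending the theorem to Verma constraints, are natural next problems.

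## References

- Andersson, S. A., Madigan, D. and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25.
- Bhattacharya, R., Nabi, R. and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR* 23.
- Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Ann. Statist.* 19.
- Chang, T.-H., Miles, C. H., Shpitser, I., Tchetgen Tchetgen, E. J. and Malinsky, D. (2026). Exploiting independence constraints for efficient estimation of bounds on causal effects in the presence of unmeasured confounding. arXiv:2605.11515.
- Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* 41.
- Dirac, G. A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* 25.
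- Drton, M. (2009). Discrete chain graph models. *Bernoulli* 15.
- Duarte, E., Marigliano, O. and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* 27.
- Evans, R. J. and Richardson, T. S. (2014). Markovian acyclic directed mixed graphs for discrete data. *Ann. Statist.* 42.
- Forney, G. D. (2001). Codes on graphs: normal realizations. *IEEE Trans. Inform. Theory* 47.
- Geiger, D., Meek, C. and Sturmfels, B. (2006). On the toric algebra of graphical models. *Ann. Statist.* 34.
- Hella, L., Libkin, L., Nurmonen, J. and Wong, L. (2001). Logics with aggregate operators. *J. ACM* 48.
- Hu, Z. and Evans, R. J. (2022). Towards standard imsets for maximal ancestral graphs. arXiv:2208.10436.
- Lauritzen, S. L. (1996). *Graphical Models.* Oxford University Press.
- Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI*.
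- Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.
- Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. *UAI*; arXiv:2607.23439.
- Richardson, T. S. (2003). Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30.
- Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR* 21.
- Studený, M. and Bouckaert, R. R. (1998). On chain graph models for description of conditional independence structures. *Ann. Statist.* 26.
- Studený, M., Hemmecke, R. and Lindner, S. (2010). Characteristic imset: a simple algebraic representative of a Bayesian network structure. *PGM*.
- Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data.* Springer.
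- Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.

# Supplementary Material

## A Additional Details about Closed Forms

Below, $n$ is a sufficiently large odd prime and $\varepsilon>0$ is sufficiently small, depending on $n$. The word *fixed* means independent of both. Rational numbers in exponents of $\zeta$ and in equations over $\mathbb F_n$ are read modulo $n$. Function spaces are complexified, and $\theta$ ranges over $\mathbb F_n\setminus\{0\}$.

### A.1 Simple functions

A real function on $\mathbb F_n^D$, possibly depending on $n$ and $\varepsilon$, is *simple* if there is a fixed finite list of rational affine equations such that its value depends only on which of them hold.

A function of $\theta$ is *short* if it equals $\sum_r\gamma_r\zeta^{r\theta}$, where $r$ ranges over a fixed finite set of rationals. The real coefficients $\gamma_r$ may depend on $n$ and $\varepsilon$.

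Given finitely many short functions, choose a common denominator $L$ and put $z=\zeta^{\theta/L}$. They become Laurent polynomials in $z$ of bounded degree. Since $z$ takes $n-1$ values, any identity of bounded degree among them holds in $\mathbb C[z,z^{-1}]$ for large $n$. We use this fact repeatedly.

**Lemma 5.** *Any function of finitely many simple functions is simple, and so is the sum of a simple function over one coordinate. If $f$ is simple and $\xi$ is a fixed rational affine form, then $\sum_xf(x)\zeta^{\theta\xi(x)}$ is short.*

*Proof.* For the first claim, merge the lists. For the second, write each equation involving $x_1$ as $x_1=\xi_j(x_2,\dots,x_D)$. The sum over $x_1$ is determined by which of the other equations hold and which of the equations $\xi_j=\xi_l$ hold.

It follows that $y\mapsto\sum_xf(x)\mathbb I(\xi(x)=y)$ is simple. It is therefore constant outside a fixed finite set of rationals. The constant contributes nothing to its Fourier transform at $\theta\neq0$. ∎

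**Lemma 6.** *Fix $k\ge1$, and let $Y_0,\dots,Y_k$ have density $\prod_{e=1}^k(1+\varepsilon\omega(y_e-y_{e-1}))$. Put $u=\zeta^{\theta Y_0}$, $u'=\zeta^{\theta Y_k}$ and $h=\mathbb I(Y_0=Y_1)u$. The squared norm of the projection of $h$ onto $\operatorname{span}(u,u')$ is not short.*

*Proof.* Put $\gamma=\Pr(Y_0=Y_1)>0$. The increments are independent, so
$$\langle u,u'\rangle=\rho^k,\qquad\langle h,u\rangle=\gamma,\qquad\langle h,u'\rangle=\gamma\rho^{k-1}.$$
By Gram–Schmidt, the squared norm $\phi$ satisfies
$$(\phi-\gamma^2)(1-\rho^{2k})=\gamma^2\rho^{2k-2}(1-\rho)^2.$$
If $\phi$ were short, this would be an identity of Laurent polynomials. By (4), $\rho(z)=-1$ has a nonzero complex solution. There the identity reads $0=4\gamma^2$. ∎

### A.2 Networks

The following construction is in the style of Forney's (2001) normal graphs. A *network* has finitely many nodes and directed wires. An *internal* wire joins two distinct nodes, and a *loose* wire is attached to one node. The network is connected and has at least one loose wire. Each wire $j$ has a nonempty *label* $S_j\subseteq\mathbf V$.

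For each wire $j$ and each $v\in S_j$, introduce a coordinate $x_{jv}\in\mathbb F_n$. The state of $v$ is the vector of its coordinates. Unused coordinates may be added to avoid one-point state spaces. Put $Y_j=\sum_{v\in S_j}x_{jv}$. Let $\ell_e$ be the sum of $Y_j$ over wires leaving node $e$, minus the sum over wires entering it.

For $c=(c_e)$ with entries in $\mathbb F_n$, define the character $\chi_c=\zeta^{\sum_ec_e\ell_e}$. Say that $c$ *jumps* at an internal wire if it differs at the two ends, and at a loose wire if it is nonzero at its node. The *support* of $\chi_c$ is the set of variables on which it depends. It is the union of the labels of the wires where $c$ jumps. Every nonzero $c$ jumps somewhere, so the $\ell_e$ are linearly independent. Hence
$$q=\prod_e\big(1+f_e(\ell_e)\big)\tag{6}$$
is a density whenever the $f_e$ are real mean-zero functions with $|f_e|<1$.

We need four terms relating a network to a statement $i=(a,b\mid Z)$.

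- The statement *sees* wire $j$ if $S_j\subseteq C_i$.
- It *catches* the network if it sees every loose wire and no internal wire, and both $a$ and $b$ occur in labels of loose wires.
- Cut every seen internal wire into two loose wires. The resulting connected networks are the *pieces* for $i$.
- The network is *safe* for $i$ if $i$ catches none of its pieces.

**Lemma 7.** *For $q$ as in (6),*
$$q_{C_i}=\prod_{\mathcal B}\Big(1+\sum_{\theta\ne0}\ \prod_{e\in\mathcal B}\hat f_e(\theta)\,\zeta^{\theta\ell_e}\Big),\tag{7}$$
*where $\mathcal B$ ranges over the pieces whose loose wires are all seen. If the network is safe for $i$, then $q$ satisfies $i$.*

*Proof.* Expand (6) in the characters $\chi_c$. Marginalization keeps those for which $c$ jumps only at seen wires. These are the $c$ that are constant on each piece and zero on every piece with an unseen loose wire. This gives (7).

The factor of $\mathcal B$ depends only on variables in the labels of its loose wires. If $\mathcal B$ is not caught, the factor omits $a$ or $b$. A product of such factors satisfies $i$. ∎

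## B Proofs in Section 3

*Proof of Lemma 1.* Norms in this proof are those of $L^2(\mu)$, and constants depend only on $|\mathbf V|$. Let $f=\sum_Sf^S$ be the orthogonal Hoeffding decomposition, so that $f_U=\sum_{S\subseteq U}f^S$.

By soundness of d-separation, $\mathscr P(\mathcal G)\subseteq\mathscr P$. Conversely, take $p\in\mathscr P_\delta$, and put
$$q=\prod_vp_{\mathrm{fa}(v)}/p_{\mathrm{pa}(v)},\qquad d=p-q.$$
Then $q\in\mathscr P(\mathcal G)$ and $\|q-1\|_\infty=O(\delta)$. Statement $i$ reads $p_{C_i}p_Z=p_{Z\cup a}p_{Z\cup b}$. Subtracting the same equation for $q$ gives
$$\|d_{C_i}-d_{Z\cup a}-d_{Z\cup b}+d_Z\|=O(\delta)\|d\|.$$
The function on the left is the sum of $d^S$ over the sets constrained by $i$.

Similarly, $p_{\mathrm{fa}(v)}q_{\mathrm{pa}(v)}=q_{\mathrm{fa}(v)}p_{\mathrm{pa}(v)}$ gives $\|d_{\mathrm{fa}(v)}-d_{\mathrm{pa}(v)}\|=O(\delta)\|d\|$. This bounds $d^S$ for all free $S$. Since $d^\emptyset=0$, we get $\|d\|=O(\delta)\|d\|$. So $d=0$ for small $\delta$.

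Let $\mathcal T_{\mathcal G}\subseteq\mathcal T$ be the tangent space of the DAG model. Suppose $s\in\bigcap_i\mathcal T_i$ is orthogonal to $\mathcal T_{\mathcal G}$. Then $s$ is annihilated by every $Q_i$, by every $E_{\mathrm{fa}(v)}-E_{\mathrm{pa}(v)}$, and by $E_\emptyset$. Since $\|E_Us-s_U\|=O(\delta)\|s\|$ for every $U$, the same argument gives $s=0$. Thus $\mathcal T_{\mathcal G}=\mathcal T=\bigcap_i\mathcal T_i$. ∎

## C Proofs in Section 4

In Sections C.1–C.3 we assume Theorem 2(a). Here $\mathcal T$ may be any subspace that contains all scores and is contained in $\bigcap_i\mathcal T_i$. We write $\Pi$ for the projection onto it.

### C.1 Test densities

Fix a network. A *test density* is (6) with $f_e=\varepsilon\omega$ at every node, except possibly at one node $o$, where $f_o=0$. If a test density $p$ lies in $\mathscr P$, the real matrix $M(x,x')=(\Pi\,\mathbb I_{\{x'\}})(x)$ has two properties.

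- **(M1)** $M$ is simple. This follows from Lemma 5, by induction on the closed form.
- **(M2)** $M$ is invariant under $x\mapsto-x$ and under every translation that preserves $p$. These maps preserve $p$ and relabel the states of each variable, and closed forms commute with relabeling.

We use (a) only through these two properties.

Suppose $f_o=0$, and put
$$\mathcal H_\theta=\operatorname{span}\{\chi_c:c_o=\theta\},\qquad\Lambda=\{\lambda:\ell_e(\lambda)=0\text{ for all }e\ne o\}.$$
Then $\mathcal H_\theta$ consists of the functions with $f(x+\lambda)=\zeta^{\theta\ell_o(\lambda)}f(x)$ for all $\lambda\in\Lambda$. By (M2), $\Pi$ preserves $\mathcal H_\theta$, and the projection onto $\mathcal T\cap\mathcal H_\theta$ has matrix
$$M_\theta(x,x')=|\Lambda|^{-1}\sum_{\lambda\in\Lambda}\zeta^{-\theta\ell_o(\lambda)}M(x+\lambda,x').$$
By Lemma 5, its trace and its entries at fixed rational points are short.

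Call a character free or constrained according to its support.

**Lemma 8.** *An element of $\mathcal T\cap\mathcal H_\theta$ is determined by its coefficients on the free characters in $\mathcal H_\theta$.*

*Proof.* For each constrained character $\chi\in\mathcal H_\theta$, choose a statement $i(\chi)$ that constrains its support. Every $t\in\mathcal T\cap\mathcal H_\theta$ satisfies
$$\int(Q_{i(\chi)}t)\,\bar\chi\,d\mu=0.\tag{8}$$
At $\varepsilon=0$, the left side is the coefficient of $\chi$ in $t$. So (8) is a square system for the constrained coefficients, with matrix $I+O(\varepsilon)$. ∎

### C.2 The arithmetic obstruction

The use of reflection symmetry below was suggested by the rigidity of symmetric compactly supported wavelets (Daubechies, 1988).

**Lemma 9.** *No network with at least two nodes has both of the following properties.*

1. *Some statement catches it, and it is safe for every statement that does not.*
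2. *It has a node $o$ such that, whenever $c_o\ne0$, the character $\chi_c$ is free if and only if $c$ vanishes at all other nodes.*

*Proof.* Suppose such a network exists, with $m+1\ge2$ nodes. Take the test density $p$ with $f_o=0$. By (7), $p_{C_i}=1$ for each catching statement $i$. Hence $p\in\mathscr P$.

Put $u=\zeta^{\theta\ell_o}$ and $w=\chi_{(\theta,\dots,\theta)}$. Apply Lemma 7 with $f_o(\ell_o)$ a small multiple of the real or imaginary part of $u$. If $i$ does not catch the network, these densities satisfy $i$, so $Q_iu=0$. If $i$ catches it, then $E_{C_i}u=\rho^mw$, and $i$ constrains the support of $w$. Since $p_{C_i}=1$, it follows that $Q_iu=\rho^mw$.

At $\theta=1$ we have $\rho=0$. The perturbed densities then lie in $\mathscr P$, so $u\in\mathcal T$. By Lemma 8, the trace of $M_\theta$ is always $0$ or $1$. A short function equal to its own square is constant. So $\mathcal T\cap\mathcal H_\theta$ is a line for every $\theta$. Put
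$$g=\Pi u,\qquad\beta_\theta=\|g\|^2=\langle\Pi u,u\rangle.$$
The function $\beta$ is short, $\beta_{-\theta}=\beta_\theta$, and $\beta_1=1$.

**Step 1: the expansion of $\beta$.** Let $R=\mathbb Z[\zeta,1/n]$. Each marginal of $p$ is a polynomial in $\varepsilon$ over $R$ with constant term $1$. The system (8) therefore has coefficients in $R[[\varepsilon]]$, convergent near zero.

By Lemma 8, the line is spanned by a vector $t=u+\Delta$, where $\Delta$ is a combination of constrained characters. Choose $i(w)$ to be a catching statement. Solving (8) shows that $\Delta$ has coefficients in $R[[\varepsilon]]$ and that $\Delta=-\rho^m(w+O(\varepsilon))$. Since $\langle w,u\rangle=O(\varepsilon)$,
$$\beta_\theta=1-\|\Delta\|^2+\frac{|\langle\Delta,t\rangle|^2}{\|t\|^2}=1-\hat\omega(\theta)^{2m}\varepsilon^{2m}+O(\varepsilon^{2m+1})\ \in R[[\varepsilon]].\tag{9}$$

**Step 2: roots of $\beta(z)$ off the unit circle have even order.** By (M2), $g(-x)=\overline{g(x)}$. Since $M_\theta$ projects onto the line through $g$,
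$$\beta\,M_\theta(x,-x)=g(x)^2\,p(x)\,\mu(\{x\}).\tag{10}$$

We can write $g(x)=\sum_yK(x,y)\zeta^{\theta y}$, where $K(x,y)=\sum_{x'}M(x,x')\mathbb I(\ell_o(x')=y)$ is simple. As in Lemma 5, a fixed list of equations divides the state space into cells $\pi$ on which
$$g(x)=\sum_\xi\alpha_{\pi\xi}\,\zeta^{\theta\xi(x)},\tag{11}$$
with finitely many fixed rational affine forms $\xi$ and real constants $\alpha_{\pi\xi}$.

For large $n$, a cell that is nonempty modulo $n$ is nonempty over $\mathbb Q$. It is then a rational affine subspace with finitely many proper affine subspaces removed. Merge the terms of (11) whose forms differ by a constant on this subspace. The coefficients $\alpha_{\pi\xi}$ become short functions of $\theta$.

Suppose $J$ forms remain on a cell. Choose a rational direction in its subspace along which their slopes are distinct. Then choose $J$ rational points of the cell in arithmetic progression in that direction. If $J=1$, any one point will do. At these points, (11) is a linear system for the $\alpha_{\pi\xi}$, whose matrix is Vandermonde up to monomial factors. Its determinant is a monomial times a product of factors $z^j-z^l$ with $j\ne l$. Let $X$ be the fixed finite set of the points chosen for all cells, together with their negatives.

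Take $z_0\ne0$ with $|z_0|\ne1$. Let $r$ be the least order of vanishing at $z_0$ among the Laurent polynomials $g(x)$, $x\in X$. It is finite because $g\neq0$. Since $g(-x)(z)=g(x)(1/z)$, the least order at $1/z_0$ is also $r$. By Cramer's rule, every $\alpha_{\pi\xi}$ vanishes to order at least $r$ at both points. Now
$$\beta(z)=\sum_{\pi,\xi,\xi'}\alpha_{\pi\xi}(z)\,\alpha_{\pi\xi'}(1/z)\int_\pi\zeta^{\theta(\xi-\xi')}p\,d\mu,$$
and the integrals are short. So $\beta$ has order at least $2r$ at $z_0$. By (10), applied at a point of $X$ attaining $r$, its order is at most $2r$.

**Step 3: a contradiction at the prime 2.** Keep $n$ constant from now on. Put $z_1=\zeta^{1/L}$ and $\sigma=z+z^{-1}-z_1-z_1^{-1}$. By symmetry, $\beta=B(\sigma)$ for a polynomial $B$ of degree at most a fixed $N$, and $B(0)=\beta_1=1$.

Differences of distinct $n$th roots of unity divide $n$ in $\mathbb Z[\zeta]$, so they are units of $R$. We also have
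$$z+z^{-1}-z'-z'^{-1}=z^{-1}(z-z')(z-z'^{-1}).$$
Hence the values of $\sigma$ at $\theta=1,\dots,N+1$ differ by units, and $\hat\omega(2)$ is a unit. Interpolating (9) at these values gives $B\in R[[\varepsilon]][\sigma]$, with $B=1$ at $\varepsilon=0$.

For small $\varepsilon$, it follows that $\beta$ has no roots on the unit circle. Off the circle, the map $z\mapsto\sigma$ has nonzero derivative. By Step 2, all roots of $B$ have even order. So $B=W^2$ for a polynomial $W$ with $W(0)=1$.

The polynomial $W$ is the binomial series of $(1+(B-1))^{1/2}$, truncated at degree $N$ in $\sigma$. Thus $4^NW\in R[[\varepsilon]][\sigma]$, and $W=1$ at $\varepsilon=0$. The identity $B=W^2$ holds for all small $\varepsilon>0$, so it holds as an identity of power series.

Let $\nu$ be a discrete valuation of $\mathbb Q(\zeta)$ above $2$. It is nonnegative on $R$, because $n$ is odd. Extend it to series with bounded denominators by taking the minimum over coefficients. This extension is additive on products, because $\mathbb K[[\varepsilon]][\sigma]$ is a domain for the residue field $\mathbb K$. Therefore $2\nu(W)=\nu(B)=0$.

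So the value of $W$ at $\theta=2$ has coefficients of nonnegative valuation. By (9), this value is
$$1-\tfrac12\hat\omega(2)^{2m}\varepsilon^{2m}+\cdots,$$
and the displayed coefficient has negative valuation. ∎

### C.3 Chains and cycles

The *chain* $S_0,\dots,S_k$, with $k\ge1$, is the network with nodes $1,\dots,k$, wires $0,\dots,k$ carrying these labels, and $\ell_e=Y_e-Y_{e-1}$. Its pieces are subchains.

The chain is *induced* if, for index sets $J$ with $|J|\ge2$, the union $\bigcup_{j\in J}S_j$ is free exactly when $J$ is a pair of consecutive indices. An *induced cycle* is defined in the same way, with $k\ge3$ and with $k,0$ also counted as consecutive.

**Lemma 10.** *There is no induced chain with both end labels constrained, and there is no induced cycle.*

*Proof.* **Induced chains are safe for all statements.** Subchains of an induced chain are induced, so it is enough to show that no induced chain is caught. Suppose one is, and take a shortest one. Then $k\ge2$, since $S_0\cup S_1$ is free. Property 1 of Lemma 9 holds by minimality.

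If $c_1\ne0$, then $c$ jumps at wire $0$ and at some other wire. So $\chi_c$ is free exactly when its jumps are at wires $0$ and $1$, that is, when $c_2=\dots=c_k=0$. This is property 2, and Lemma 9 gives a contradiction.

**Chains with constrained ends.** Suppose an induced chain has constrained ends, and take a shortest one. Its inner labels are free.

Let $q(y_0,\dots,y_k)$ be any positive Markov chain density under which $Y_0$ and $Y_k$ are uniform. Regard it as a density of $x$. Then $q_{C_i}$ is the joint density of the $Y_j$ that $i$ sees. If at least two are seen, it factorizes over successive seen pairs, and by safety each factor omits $a$ or $b$. If only an inner wire is seen, its label is free and so omits $a$ or $b$. In the remaining cases $q_{C_i}=1$. Hence $q\in\mathscr P$.

Take the test density $p$ with $f_e=\varepsilon\omega$ at all nodes. The manifold of positive Markov chains has tangent space $\mathcal M$, consisting of the mean-zero sums $\sum_es_e(Y_{e-1},Y_e)$. Let $\mathcal N\subseteq\mathcal M$ consist of the mean-zero sums $s(Y_0)+s'(Y_k)$. By positivity, $\dim\mathcal N=2(n-1)$.

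The derivative of the pair of end marginals has kernel $\mathcal M\cap\mathcal N^\perp$, so it has full rank. By the implicit function theorem, every real element of this kernel is the score of a curve of densities $q$ as above. Thus $\mathcal M\cap\mathcal N^\perp\subseteq\mathcal T$.

A statement $i$ that constrains $S_0$ sees wire $0$. By safety, it sees no other wire. So $p_{C_i}=1$, and $Q_i$ fixes every mean-zero function of $Y_0$. The same holds at the other end. Hence $\mathcal N\perp\mathcal T$, and $\Pi=I-\Pi(\cdot\mid\mathcal N)$ on $\mathcal M$.

Take $h,u,u'$ from Lemma 6. Then $h\in\mathcal M$. Since $p$ is invariant under a common shift of all the $Y_j$, the projection of $h$ onto $\mathcal N$ lies in $\operatorname{span}(u,u')$. Its squared norm is $\|h\|^2-\langle\Pi h,h\rangle$, which is short by (M1). This contradicts Lemma 6.

**Cycles.** Suppose $S_0,\dots,S_k$ is an induced cycle. The chains $S_0,\dots,S_k$ and $S_1,\dots,S_k,S_0$ are both safe for all statements. Indeed, their proper subchains are induced, and their two end labels have a free union.

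Set $f_e=0$ at the node attached to wire $S_0$. Both chains then give the same test density,
$$p=\prod_{e=2}^k\big(1+\varepsilon\omega(Y_e-Y_{e-1})\big).$$
Perturbing that node in each chain shows that $u=\zeta^{\theta(Y_1-Y_0)}$ and $u'=\zeta^{\theta(Y_k-Y_0)}$ lie in $\mathcal T$.

For the first chain, with $o=1$, these are the only free characters in $\mathcal H_\theta$. By Lemma 8, they span $\mathcal T\cap\mathcal H_\theta$. The function $h=\mathbb I(Y_1=Y_2)u$ lies in $\mathcal H_\theta$, and $\langle\Pi h,h\rangle$ is short. The common factor $\zeta^{-\theta Y_0}$ cancels in inner products, so this contradicts Lemma 6 for $Y_1,\dots,Y_k$. ∎

### C.4 Recovering the DAG

The next lemma is purely combinatorial. Its last part follows the theory of essential graphs (Meek, 1995; Andersson et al., 1997), although here no DAG is given in advance.

**Lemma 11.** *If there is no induced chain with both ends constrained and no induced cycle, then the free sets are $\mathcal S(\mathcal G)$ for some DAG $\mathcal G$.*

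*Proof.* We start with three facts.

- **(F1)** A union of two constrained sets is constrained. This is the hypothesis for $k=1$.
- **(F2)** Every free set $S$ has a *head*, meaning an element that lies in no constrained subset of $S$. Otherwise (F1) would make $S$ constrained.
- **(F3)** If the pairwise unions of three sets are free, so is their union. A statement $(a,b\mid Z)$ constraining the union would constrain a pairwise union containing $a$ and $b$.

A *walk* is a sequence $S_0,\dots,S_k$ of nonempty sets, with $k\ge1$, in which unions of two consecutive terms are free and unions of three consecutive terms are constrained. It is *rooted* if $S_0$ is constrained.

**Step 1: no walk has both ends constrained.** Take a shortest counterexample. A *chord* is a pair of nonconsecutive indices whose terms have a free union.

Suppose there is no chord. If a union of terms is free and its head lies in $S_j$, then it involves only the indices $j-1,j,j+1$, and not all three. So the walk is an induced chain, which is excluded.

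Otherwise, take a chord $j<l$ with $l-j$ minimal. By (F3), $l-j\ge3$. If both $S_l\cup S_j\cup S_{j+1}$ and $S_{l-1}\cup S_l\cup S_j$ were constrained, the same head argument would make $S_j,\dots,S_l$ an induced cycle. After reversing the walk if necessary, the first of these unions is free. The set $K=S_{j+1}\cup S_l$ is constrained, by the choice of chord. By (F1), the sequence $S_0,\dots,S_j,K$ is a walk. It is a shorter counterexample.

We will use the following consequence.

- **(F4)** If a rooted walk ends with $S,\{y\}$, and $K\ni y$ is constrained, then $S\cup K$ is constrained.

Otherwise, replacing $\{y\}$ by $K$ would give a walk, by (F1), with both ends constrained.

**Step 2: arrows.** Call distinct variables $x,y$ *adjacent* if $\{x,y\}$ is free. Write $x\Rightarrow y$ if some rooted walk ends with $S,\{y\}$ and $x\in S$. In that case $y\notin S$ by the definition of a rooted walk, and $x,y$ are adjacent by (F4). Let $S^-$ denote the term before $S$, when there is one. We prove four rules.

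**(R0)** *If $\{x,w\}$ is constrained and $\{x,y,w\}$ is free, then $x\Rightarrow y$.*

Use the walk $\{x,w\},\{y\}$.

**(R1)** *If $x\Rightarrow y$, the variables $y,w$ are adjacent, and $\{x,y,w\}$ is constrained, then $y\Rightarrow w$.*

By (F4), $S\cup\{y,w\}$ is constrained. So we can append $\{w\}$ to the walk.

**(R2)** *We cannot have both $x\Rightarrow y$ and $y\Rightarrow x$.*

Suppose the two walks end with $S,\{y\}$ and $T,\{x\}$, where $x\in S$ and $y\in T$. If $S\cup T$ is constrained, join them as $\dots,S,\{x,y\},T,\dots$, with the second walk reversed. This is a walk.

If $S\cup T$ is free, join them as $\dots,S,T,\dots$. The set $S^-\cup S\cup T$ is constrained, by (F4) for the second walk with $K=S^-\cup S\cup\{y\}$. The other new triple is treated symmetrically, so this too is a walk. Both cases contradict Step 1.

**(R3)** *If $x\Rightarrow y$ and $w$ is adjacent to both, then $x\Rightarrow w$ or $w\Rightarrow y$.*

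Suppose $x\Rightarrow w$ fails. Then
$$K\cup\{w\}\text{ is constrained for every constrained }K\ni x.\tag{12}$$
The set $S\cup\{y,w\}$ is free. Otherwise $\dots,S,\{x,y\},\{w\}$ would be a rooted walk, by (F3). If $S\cup\{w\}$ is constrained, the walk $S\cup\{w\},\{y\}$ gives $w\Rightarrow y$.

So assume $S\cup\{w\}$ is free. By (12), $S$ is free, so $S^-$ exists. The set $S^-\cup S\cup\{w\}$ is free, since otherwise $\dots,S^-,S,\{w\}$ would be a rooted walk. Now replace $S$ by $S\cup\{w\}$ in the original walk. The two affected pair unions are free, and the affected triple unions stay constrained by (12). Hence $w\Rightarrow y$.

**Step 3: finding a sink.** Write $x\rightharpoonup y$ if $x,y$ are adjacent and $y\Rightarrow x$ fails. By (R2), $x\Rightarrow y$ implies $x\rightharpoonup y$.

Every chordless cycle of at least four vertices in the adjacency graph has three consecutive vertices forming a free set. Otherwise, by the head argument, its singletons would be an induced cycle. By (R0), such a cycle therefore carries an arrow in each direction.

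No $\rightharpoonup$-cycle contains an arrow. To see this, take a shortest one that does. Its length is not two, by definition, and not three, by (R3). It has no chord. A chord that is an arrow closes a shorter such cycle with one of the two arcs, and any other chord closes one with an arc containing an arrow. So the cycle carries an arrow against its direction, which is impossible.

Let $U$ be a strongly connected component of $\rightharpoonup$ with no outgoing edge. By the previous paragraph, no arrow starts in $U$. The adjacency graph on $U$ is therefore chordal. By Dirac (1961), it has a vertex $s$ whose neighbors in $U$ are pairwise adjacent.

Let $N$ be the set of all neighbors of $s$ in $\mathbf V$. For distinct $x,w\in N$, the set $\{x,s,w\}$ is free. If both lie in $U$, this follows from (F3). If $x\notin U$, then $x\Rightarrow s$, and a constrained triple would give $s\Rightarrow w$ by (R1). Consequently every $S$ with $s\in S\subseteq N\cup\{s\}$ is free, because a statement $(a,b\mid Z)$ constraining $S$ would also constrain $\{a,b,s\}$.

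Conversely, suppose a free set contains $s$ and a non-neighbor $w$, and let $y$ be its head. Then $\{s,y,w\}$ is free, and (R0) gives $s\Rightarrow y$, which is impossible.

So the free sets containing $s$ are exactly those with $s\in S\subseteq N\cup\{s\}$. Put $\mathrm{pa}(s)=N$ and delete $s$. That is, drop the statements with $s\in\{a,b\}$, and remove $s$ from the other conditioning sets. This does not change which subsets of $\mathbf V\setminus\{s\}$ are free. Induction on $|\mathbf V|$ completes the DAG. ∎

### C.5 Proof of Theorem 2

Lemma 1 shows that (c) implies (d), and that it implies (a) for every subspace allowed in the theorem. On finite state spaces the tangent space depends only on a neighborhood of $p$, so (d) implies (a) for the true tangent space.

Clearly (a) implies (b). For the converse, apply the formula for the bound to $h\pm\mathbb I_{\{x\}}$. Polarization gives a closed form for
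$$\langle\Pi h,\mathbb I_{\{x\}}\rangle=(\Pi h)(x)\,p(x)\,\mu(\{x\}),$$
and hence for $(\Pi h)(x)$.

It remains to show that (a) implies (c). By Lemmas 10 and 11, the free sets are $\mathcal S(\mathcal G)$ for a DAG $\mathcal G$. Suppose some statement $i=(a,b\mid Z)$ in $\mathscr L$ is not a d-separation in $\mathcal G$.

Define a *$\mathcal G$-network* to be a network with singleton labels in which each node $e$ has a *top* $\tau(e)\in\mathbf V$ with two properties. First, all wires at $e$ are labeled by elements of $\mathrm{fa}(\tau(e))$. Second, one of them, the *output*, is labeled by $\tau(e)$ and is either loose or leads to a node with a different top. That different top is necessarily a child of $\tau(e)$. Pieces of $\mathcal G$-networks are $\mathcal G$-networks.

**Some $\mathcal G$-network is caught.** Take a path $a=v_0,\dots,v_k=b$ that is d-connecting given $Z$, and form the chain $\{v_0\},\dots,\{v_k\}$. Each node corresponds to an edge of the path. Let its top be the child in that edge.

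For each collider $v_j$, delete its wire and merge the two nodes it joined. Choose a directed path from $v_j$ to $Z$, stopped at its first vertex in $C_i$. Attach to the merged node a chain following this path, with tops assigned in the same way. If $v_j\in C_i$, this is just a loose wire labeled $v_j$.

The result is a $\mathcal G$-network. Its internal wires are labeled outside $C_i$. Its loose wires are labeled inside $C_i$ and include $a$ and $b$. So $i$ catches it.

**A minimal one contradicts Lemma 9.** Among the $\mathcal G$-networks caught by some statement, choose one with the least total number of nodes and internal wires. A statement that sees an internal wire produces only smaller pieces. A statement that sees none has the whole network as its only piece. So property 1 of Lemma 9 holds.

Let $s$ be the last top in a topological order of $\mathcal G$, and let $o$ be a node with top $s$. Every node with top $s$ has a loose output, and no label comes after $s$. Hence, for $c_o\ne0$, the support of $\chi_c$ has $s$ as its last element. It is free exactly when it lies in $\mathrm{fa}(s)$. This is the case if $c$ vanishes away from $o$. In particular the network has at least two nodes, since the labels of its loose wires form a constrained set.

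Suppose $\chi_c$ is free, and $c$ is nonzero at $o$ and at another node. Merge all the nodes where $c\ne0$ into one node with top $s$, and delete the wires between them. Each remaining wire at the merged node is a jump of $c$, so it is labeled in $\mathrm{fa}(s)$. The merged node keeps the loose output of $o$. Any output leading into it comes from a node whose top is not $s$.

The result is a smaller $\mathcal G$-network with the same loose wires and no new internal wires. It is still caught, contrary to minimality. So property 2 holds as well, and Lemma 9 is contradicted. This proves (c). ∎

**Continuous variables.** Suppose a closed form gives $\Pi$ almost everywhere for all $p\in\mathscr P_\delta$ on $[0,1]^{\mathbf V}$. Identify finite tables with step functions on equal intervals. Indicators of equality between distinct arguments vanish almost everywhere. So on step functions, the formula reduces to a closed form for tables.

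In particular, $\Pi$ preserves step functions at a step density. Its restriction projects onto a space that contains the scores of the finite model and is annihilated by every $Q_i$. The last sentence of Theorem 2 then gives (c).

## D Proofs in Section 5

*Proof of Corollary 3.* For positive densities, the local and global Markov properties of these graphs agree (Lauritzen, 1996; Richardson, 2003). So we may let $\mathscr L$ contain all separations of the graph. If the graph is Markov equivalent to a DAG, then (d) holds.

Conversely, (a) gives a DAG $\mathcal G$ satisfying (c), and by Lemma 1 also (d). Every separation of the graph is then a d-separation in $\mathcal G$.

For the reverse inclusion we use a theorem of Studený and Bouckaert (1998): every chain graph has a strictly positive discrete distribution whose CI statements are exactly its separations. For an ADMG, apply this to the DAG that has a latent common parent in place of each bidirected edge, and then marginalize.

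This distribution factorizes into positive potentials (Lauritzen, 1996). Raise them to the power $\eta$, and renormalize the conditional density of each chain component. After marginalizing any latent variables, we obtain a real analytic curve $p_\eta$ in $\mathscr P$ with $p_0=1$. For small $\eta$, it satisfies every d-separation of $\mathcal G$, by (d). By analyticity, so does $p_1$. Hence every d-separation of $\mathcal G$ is a separation of the graph. ∎

*Proof of Corollary 4.* Under (d), take $t(q)=\prod_vq_{\mathrm{fa}(v)}/q_{\mathrm{pa}(v)}$, which gives the maximum likelihood estimator of the DAG model.

Conversely, suppose $t$ exists. By the delta method, efficiency for the probability of the cell $x'$ means that
$$M(x,x')=\mu(\{x'\})\lim_{\eta\downarrow0}\frac{t\big((1-\eta)p+\eta\,\mathbb I_{\{x\}}/\mu(\{x\})\big)(x')-t(p)(x')}{\eta}.$$
At a test density, each difference quotient is simple in $(x,x')$, with a list of equations that does not depend on $\eta$. Each also has the invariances in (M2). Both properties pass to the limit. The proof that (a) implies (c) used only (M1) and (M2), so (c) holds. ∎
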